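# Dual Curriculum Design Without the Equilibrium Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents can be made more robust by training them on levels that expose their weaknesses. Prioritized Level Replay (PLR) does this with a buffer of high-regret levels. Its theoretical support is the Dual Curriculum Design theorem of Jiang et al. (2021), which replaces the buffer by a teacher free to choose any level and assumes that training has reached a Nash equilibrium. We remove both idealizations. We prove that the PLR buffer itself, with its finite size, stale scores and published eviction rule, approximately best-responds to any slowly changing student. This gives a finite-time theorem that contains the original as a special case. Consider a policy-gradient student whose returns are concave in its parameters, as for mixed strategies in any finite game. For such a student, Robust PLR converges almost surely to the set of minimax regret policies whenever the generator can produce near-worst-case levels. After $T$ episodes, the regret of its averaged policy on the hardest $\alpha$-fraction of levels exceeds the minimax regret by $O(1/\sqrt{\alpha T})$, which is optimal. We also find the exact worst-case cost of training on uncurated levels, closing a factor-four gap.

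## 1 Introduction

A policy trained on one distribution of environments may fail on situations that the distribution rarely produces. Unsupervised Environment Design (UED) [5] addresses this with a *teacher* that chooses the environment configurations, or *levels*, on which a *student* trains. If the teacher maximizes regret, then at a Nash equilibrium (NE) the student has a minimax regret policy.

Two kinds of teacher are in common use. PAIRED [5] learns a level generator, while PLR [11] stores generated levels and replays those with high scores. Jiang et al. [10] unified the two as Dual Curriculum Design (DCD), a game between a student, a *curator* and a *generator*. Their main theorem says that an NE of this game is an approximate NE of the associated one-teacher games. From it they derived Robust PLR (PLR$^\perp$), which trains only on replayed levels, and REPAIRED, which adds the PAIRED generator.

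As they point out, the theorem does not say that training reaches an equilibrium. Its curator also differs from the real one, which holds only $K$ levels, sees one level per episode, and ranks levels by scores measured under old policies. Later work records the same limitation [2, 15]. The closest convergence theorem for UED, due to Monette et al. [15], concerns a different algorithm on a fixed finite set of levels and gives a stationary point of a regularized objective.

In this paper, we analyze the replay algorithm itself. Our contributions are as follows. (i) We extend the DCD theorem from equilibria to finite training runs, by proving that the buffer is an approximate best response. The bound holds for every buffer size, temperature and staleness coefficient, and does not involve the number of levels. (ii) For concave returns, we deduce that PLR converges to the equilibrium policies of the DCD game and PLR$^\perp$ to minimax regret policies, with a rate that is optimal in $\alpha$ and $T$. These results extend to the MaxMC regret estimator and to REPAIRED, under conditions stated below. (iii) We replace the robustness bound for PLR in [10] by a sharp one.

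## 2 Background

### 2.1 Unsupervised Environment Design

Let $\Theta$ be a set of levels, possibly infinite, and $\Pi$ the student's set of policies, which may include mixtures. Returns lie in $[0,1]$. Write $V^\theta(\pi)$ for the expected return of $\pi$ on $\theta$, and $V^\theta_*$ for the optimal value of $\theta$. Regret, worst-case regret and minimax regret are
$$r(\pi,\theta)=V_*^\theta-V^\theta(\pi),\qquad R(\pi)=\sup_\theta r(\pi,\theta),\qquad R^*=\inf_{\pi\in\Pi}R(\pi).$$
Functions of $\theta$ extend to distributions by taking expectations. We assume measurability throughout and write $z_+=\max\{z,0\}$.

For a nonempty set $\mathcal Q$ of distributions on $\Theta$, let $R_{\mathcal Q}(\pi)=\sup_{\nu\in\mathcal Q}r(\pi,\nu)$. Two choices matter. If $\mathcal Q$ is *unrestricted*, meaning it contains all distributions, then $R_{\mathcal Q}=R$. Given a distribution $\mu$ and $\alpha\in(0,1]$, the set $\mathcal Q_\alpha=\{\nu:\nu\le\mu/\alpha\}$ gives the mean regret on the hardest $\alpha$-fraction of $\mu$. This is the conditional value at risk [18], and we denote it by $R_\alpha$. If every level has mass at least $\alpha$, then $R_\alpha=R$.

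### 2.2 Dual Curriculum Design

In the *base game*, the student maximizes return and one teacher maximizes a utility $U(\pi,\theta)$. In the *dual curriculum game* $\overline G$, two teachers with utilities $U^1,U^2$ choose $\theta^1,\theta^2$ and receive $pU^1(\pi,\theta^1)$ and $(1-p)U^2(\pi,\theta^2)$. The student faces the mixture $\bar\theta=p\theta^1+(1-p)\theta^2$. We take utilities in $[0,1]$ and put
$$B=\sup_{\pi,\theta}|U^1(\pi,\theta)-U^2(\pi,\theta)|,\qquad U^{(\lambda)}=\lambda U^1+(1-\lambda)U^2 .$$

Theorem 1 of [10] states that if $(\pi,\theta^1,\theta^2)$ is an NE of $\overline G$, then $(\pi,\bar\theta)$ is an approximate NE of the base game. The error is $2Bp(1-p)$ for $U^{(p)}$, $2B(1-p)$ for $U^1$, and $2Bp$ for $U^2$. For us, the first teacher is the curator and the second is the generator. A fixed random generator is modelled by a constant $U^2$.

### 2.3 Prioritized Level Replay

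We follow Algorithms 1 and 2 of [10]. The buffer has $K$ slots. Slot $i$ holds a level, a recorded score $S_i\in[-1,1]$ and a timestamp $C_i$. We count episodes from the moment the buffer is full. Its initial contents are arbitrary, with $C_i\le0$. In episode $t$, the replay distribution is
$$P_t(i)=(1-\rho)P_S(i)+\rho\,\frac{t-C_i}{\sum_k(t-C_k)},$$
where $\rho\in[0,1]$ is the staleness coefficient. Of the distribution $P_S$ we assume only that $S_i>S_k$ implies $P_S(i)>P_S(k)$. This covers proportional prioritization of nonnegative scores. It also covers *rank prioritization* at temperature $\beta$, which gives the $j$-th highest score probability $w_j\propto j^{-1/\beta}$.

> **Algorithm 1: episode $t$ of PLR and PLR$^\perp$, with replay rate $q\in(0,1)$**
>
> 1. The curator proposes the level $\theta_t^1$ in a slot drawn from $P_t$. The generator proposes $\theta^2_t\sim\mu_t$. Draw an independent coin $d_t\sim\mathrm{Bernoulli}(q)$.
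> 2. If $d_t=1$, play $\theta_t=\theta^1_t$ and compute its score $s_t$. Record $s_t$ and timestamp $t$ in its slot. The student trains.
> 3. If $d_t=0$, play $\theta_t=\theta^2_t$ and compute its score $s_t$. Let $i^-$ minimize $P_t$. If $s_t>S_{i^-}$, overwrite slot $i^-$ with $(\theta_t,s_t,t)$. The student trains under PLR, but not under PLR$^\perp$.

The curator's share of training is therefore $p=q$ for PLR and $p=1$ for PLR$^\perp$. The history $\mathcal F_t$ before episode $t$ determines the policy $\pi_t$ and the generator $\mu_t$, in any manner. We write $\mathbb E_t$ for expectation given $\mathcal F_t$.

Each generated level counts as a new *entry*, even if it equals a stored level. This is automatic if the generator has no atoms, or if levels are stored under seeds that do not repeat.

## 3 The Robustness of Dual Curriculum Design During Training

To treat equilibria and training runs together, call any random triple $(\pi,\theta^1,\theta^2)$ a *profile*. Fix a set $\mathcal Q$ of deviations for the teachers and define
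$$\operatorname{gap}(U,\theta)=\mathbb E\Big[\sup_{\nu\in\mathcal Q}U(\pi,\nu)-U(\pi,\theta)\Big],\qquad \varepsilon_s=\sup_{\pi'\in\Pi}\mathbb E\big[V^{\bar\theta}(\pi')-V^{\bar\theta}(\pi)\big].$$
Let $\varepsilon_i=\operatorname{gap}(U^i,\theta^i)$. The student's gap $\varepsilon_s$ is the same in $\overline G$ and in every base game. With $\mathcal Q$ unrestricted, an NE of $\overline G$ is a profile with a fixed, possibly mixed, policy and $\varepsilon_s=p\varepsilon_1=(1-p)\varepsilon_2=0$.

The *profile of a run* of length $T$ is $(\pi_t,\theta^1_t,\theta^2_t)$ with $t$ uniform on $\{1,\dots,T\}$. Define the curator's *shortfall* $\gamma_t$ by
$$M_t=\sup_{\nu\in\mathcal Q}U^1(\pi_t,\nu),\qquad \gamma_t=M_t-\mathbb E_tU^1(\pi_t,\theta^1_t),$$
so that $\varepsilon_1=\frac1T\sum_{t\le T}\mathbb E\gamma_t$. Three features of a run control this quantity.

**Movement of the student.** Let $\Delta_t=\sup_\theta|U^1(\pi_{t+1},\theta)-U^1(\pi_t,\theta)|$ and $L_T=\sum_{t\le T}\Delta_t$.

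**Coverage of the generator.** A curator cannot replay levels that are never generated. Call the generator *$(\alpha,\delta)$-covering* if, in every episode, some distribution $\nu\le\mu_t/\alpha$ has $U^1(\pi_t,\nu)\ge M_t-\delta$. It suffices that a $\delta$-optimal level be proposed with probability at least $\alpha$. For $\mathcal Q=\mathcal Q_\alpha$, every fixed generator $\mu$ is $(\alpha,0)$-covering, so in that case nothing is assumed.

**Accuracy of the scores.** Write $s_t=U^1(\pi_t,\theta_t)-b_t$. The scores are *admissible with accuracy $\zeta>0$* if $b_t\in[0,1]$, the bias $b_t$ never increases between visits to the same entry, and $\Pr[b_t=0\mid\mathcal F_t,d_t=0,\theta_t]\ge\zeta$. Exact scores, as in the game of [10], have $\zeta=1$.

**Theorem 1.**

**(a)** *For every profile and every $\lambda\in[0,1]$,*
$$\operatorname{gap}(U^{(\lambda)},\bar\theta)\le 2B\max\{\lambda(1-p),(1-\lambda)p\}+p\varepsilon_1+(1-p)\varepsilon_2 .$$
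*For all $p$, $\lambda$ and $B\le\frac12$, equality holds at an NE of some game.*

**(b)** *Run Algorithm 1 with any student, admissible scores and an $(\alpha,\delta)$-covering generator. Then for every $T$,*
$$\sum_{t=1}^T\mathbb E(\gamma_t-\delta)_+\le\kappa\,(2+\mathbb EL_T),\qquad\text{where }\ \kappa=\frac{K+1}{\alpha\zeta q(1-q)}. \tag{1}$$
*In particular, the profile of the run has $\varepsilon_1\le\delta+\kappa(2+\mathbb EL_T)/T$.*

**(c)** *With rank prioritization and $\rho=0$, the inequality in (1) also holds with*
$$\kappa=\frac Kq+\frac{3\bar\jmath}{\alpha\zeta(1-q)},\qquad\text{where }\ \bar\jmath=\sum_{j=1}^K jw_j .$$

At an NE, part (a) with $\lambda=p,1,0$ is exactly Theorem 1 of [10]. It also shows that the constants there cannot be lowered. The main advance is part (b), which proves the best-response property of the curator that the original theorem assumes. The term $(1-p)\varepsilon_2$ vanishes for PLR, where $U^2$ is constant, and for PLR$^\perp$ and REPAIRED, where $p=1$. So for any no-regret student with $\mathbb EL_T=o(T)$, the profile of the run satisfies the three original bounds up to $\delta+o(1)$.

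Part (c) quantifies the benefit of prioritization. If $\beta\le\frac13$, then $\bar\jmath\le\sum_j j^{-2}<2$, so the dependence on $K/\alpha$ becomes $K+1/\alpha$.

The idea behind (b) is to account for the recorded scores. They rise through insertions, and they fall only as fast as the student moves, so the total rise is at most $K(2+L_T)$. Now suppose a poor level is replayed. It becomes the least stale entry, which forces the next eviction candidate to have a score at least as poor. A good new level in the next episode then produces a large rise. Poor replays therefore cannot be frequent. Appendix A contains the proofs of Theorem 1 and of the results that follow.

## 4 The Convergence of PLR

From here on the curator maximizes regret, so $U^1=r$.

### 4.1 Achieving Sharp Robustness Guarantees with PLR

Corollary 1 of [10] bounds the excess $R(\pi)-R^*$ at an NE by $2(1-p)$, and the accompanying example approaches $(1-p)/2$. The exact worst case is $1-p$, and it follows from a multiplicative bound.

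**Corollary 1.** *For $p>0$, every profile satisfies $\mathbb ER_{\mathcal Q}(\pi)\le(R^*+\varepsilon_s)/p+\varepsilon_1$. In particular, at an NE of $\overline G$ with any second teacher,*
$$R(\pi)\le\min\{1,R^*/p\}\le R^*+(1-p).$$
*Conversely, let $p,r_0\in(0,1)$ and $r_0<r_1<\min\{1,r_0/p\}$. There is a finite environment with a uniform generator in which $R^*=r_0$ and the unique equilibrium policy has worst-case regret $r_1$.*

Taking $r_0=p$ shows that $1-p$ cannot be improved. When $R^*=0$, on the other hand, uncurated levels cost nothing at equilibrium.

### 4.2 Reaching Equilibrium

With a fixed generator $\mu$, the student and curator in effect play a zero-sum game with payoff $r(\pi,p\nu+(1-p)\mu)$. Whenever this game has an equilibrium, its equilibrium policies are exactly the minimizers of
$$F(\pi)=pR(\pi)+(1-p)\,r(\pi,\mu).$$
Define $F_{\mathcal Q}$ in the same way, with $R_{\mathcal Q}$ in place of $R$. For PLR$^\perp$ we have $F=R$, whatever the generator.

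We now specify the student. Identify policies with parameters $x$ in a compact convex set $X\subset\mathbb R^n$ of diameter $D$. Assume that each $r(\cdot,\theta)$ is differentiable and $G$-Lipschitz, and that $r(\cdot,\theta)+\frac\ell2\|\cdot\|^2$ is convex. When it trains, the student sets
$$x_{t+1}=\operatorname{Proj}_X(x_t+\eta_tg_t),$$
and otherwise $x_{t+1}=x_t$. Given the history, the proposals and the coin, $g_t$ has mean $\nabla_xV^{\theta_t}(x_t)$ and $\|g_t\|^2$ has mean at most $G^2$.

The case $\ell=0$ includes every finite game. There $x$ is a mixture of $n$ pure policies, and one importance-weighted rollout of a uniformly chosen pure policy gives such a $g_t$ with $G=n$. The case $\ell>0$ includes all parameterizations with $\ell$-smooth returns.

Call $\mu$ *full* if $\mu\{\theta:r(x,\theta)>R(x)-\delta\}>0$ for all $x\in X$ and $\delta>0$. This holds if $\mu$ has full support and regret is continuous in $\theta$. In particular, it holds if $\mu$ gives positive mass to every level.

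**Theorem 2.** *Use this student and admissible scores. Run either PLR with a fixed generator $\mu$, or PLR$^\perp$ with any generator. Let $\kappa$ be as in Theorem 1.*

**(a) Rate.** *Let $\ell=0$, let the generator be $(\alpha,\delta)$-covering, and take $\eta_t=D/(2qG\sqrt{\kappa T})$. Then $\bar x=\frac1T\sum_{t\le T}x_t$ satisfies*
$$\mathbb EF_{\mathcal Q}(\bar x)\le\min_XF+\mathcal E_T,\qquad \mathcal E_T=\delta+2DG\sqrt{\kappa/T}+2\kappa/T .$$
*If $\mathcal Q$ is unrestricted and the generator is fixed, then $\bar x$, the law of $\theta^1$ and $\mu$ form an approximate NE of $\overline G$ with expected error at most $\mathcal E_T$.*

**(b) Last iterate.** *Let $\ell=0$, and suppose $\mu_t\ge\chi\mu$ for a constant $\chi>0$ and a full $\mu$. Let $\eta_t$ be deterministic and nonincreasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $\operatorname{dist}(x_t,\arg\min F)\to0$ almost surely. For PLR$^\perp$, this gives $R(x_t)\to R^*$.*

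**(c) Nonconcave returns.** *Let $\ell>0$, let $\mathcal Q$ be unrestricted, let the generator be $(\alpha,\delta)$-covering, and take $\eta_t=1/(2qG\sqrt{\ell\kappa T})$. Put $\hat x_t=\arg\min_{z\in X}\{F(z)+\ell\|z-x_t\|^2\}$. Then*
$$\frac1T\sum_{t\le T}\mathbb E\|2\ell(x_t-\hat x_t)\|^2\le7G\sqrt{\ell\kappa/T}+4\ell(\delta+2\kappa/T).$$

The vector in (c) is the gradient of the Moreau envelope of $F$, the standard measure of stationarity for such objectives [4]. Part (b) requires no knowledge of $\alpha$, no growth of the buffer and no annealing of the temperature.

Applying (a) with $\mathcal Q_\alpha$ shows that, for every fixed generator, PLR$^\perp$ achieves
$$\mathbb ER_\alpha(\bar x)\le R^*+2DG\sqrt{\kappa/T}+2\kappa/T .$$
For $\alpha T\ge1$ and the other parameters fixed, the excess is $O(1/\sqrt{\alpha T})$. In the setting of Theorem 1(c) with $\beta\le\frac13$, this holds uniformly over all $K\le1/\alpha$. No method does better, even with unlimited memory and computation.

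**Proposition 1.** *Let $\alpha\le\frac12$ and $\alpha T\ge1$. There is a family of one-step environments and generators on a common set $X$, with $\ell=0$, $D=2$ and $G=\frac12$, with the following property. Any method that receives full descriptions of $T$ generated levels and outputs $\hat x\in X$ has, on some member of the family,*
$$\mathbb ER_\alpha(\hat x)\ge R^*+\frac1{12\sqrt{\alpha T}}.$$

### 4.3 Estimating Regret

True regret requires the unknown value $V_*^\theta$. The MaxMC estimator of [10] substitutes $J_{\max}$, the best return seen on the level so far, including the current episode. In its initial-state form with an exact critic, the score is $s_t=J_{\max}-V^{\theta_t}(\pi_t)$.

**Corollary 2.** *Suppose levels are deterministic, the critic is exact, and the rollout on each new level is optimal with conditional probability at least $\zeta>0$. Then Theorems 1 and 2 hold for MaxMC scores, with their conclusions stated in terms of true regret.*

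For horizon $H$, rollouts that give every action probability at least $\epsilon$ have $\zeta\ge\epsilon^H$. So MaxMC may underestimate regret on most new levels without changing the limit of training.

## 5 Replay-Enhanced PAIRED

In REPAIRED, the protagonist runs PLR$^\perp$ on its own buffer, with the PAIRED teacher as generator. Corollary 2 of [10] gives a minimax regret policy when all players are in equilibrium. Our results allow the generator to adapt arbitrarily, so it does not have to converge.

**Corollary 3.** *Let the protagonist be the student of Section 4.2, with $\ell=0$, admissible scores and the step sizes of Theorem 2(b). Suppose each new level is drawn from a full distribution with a fixed probability $\chi>0$, and from the PAIRED teacher otherwise. Then $R(x_t)\to R^*$ almost surely, however the teacher and antagonist are trained.*

## 6 Related Work

Our model and algorithms are those of Jiang et al. [10], which build on [5, 11]. ACCEL [16] uses the same equilibrium argument. Beukman et al. [2] refine the minimax regret objective, again with guarantees at equilibrium. Abdel Sadek et al. [1] derive consequences of approximate minimax regret, including under an approximate adversary. Monette et al. [15] prove best-iterate convergence to a stationary policy. They replace the curator with an entropy-regularized gradient learner over a static set of levels, all of which are scored in every iteration. Theorem 2 applies to the original curator, with an evolving buffer, one score per episode and no regularization.

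Worst-case training has also been studied outside UED. Levy et al. [14] show that the complexity of optimizing conditional value at risk to accuracy $\epsilon$ is $\alpha^{-1}\epsilon^{-2}$, up to logarithms. The rate in Section 4.2 was therefore known to be attainable by other methods, and what is new is that PLR$^\perp$ attains it. Their benchmark $\min R_\alpha$ is more demanding than $R^*$, which is why we prove a separate lower bound. Other methods maximize over fresh samples at each step [8, 19], or keep stale losses for an entire fixed dataset [6]. We know of no earlier convergence proof for the PLR buffer and its eviction rule.

Several of our tools are standard. Playing a no-regret learner against a best response follows Freund and Schapire [7], and $L_T$ is a variation budget in the sense of [3]. Lemma 3 is a form of the Rockafellar–Uryasev inequality [18]. Given Theorem 1, the three parts of Theorem 2 use the arguments of [20], [17] and [4, 12], respectively. The objective $F$ is the Hodges–Lehmann criterion [9], which also underlies restricted Nash responses [13].

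## 7 Discussion

We have shown that the best-responding curator assumed in the DCD theorem is approximated, with explicit error, by the buffer that PLR already uses. This turns the equilibrium guarantees for PLR, PLR$^\perp$ and REPAIRED into guarantees about training.

The results have limits. Global convergence needs concave returns. For smooth nonconcave returns we obtain only stationarity, and we do not analyze PPO. For scores other than regret, Theorem 1 concerns a profile in which policy and level may be correlated, so it does not assert convergence to an NE. Errors in the critic add a term to (1), given in Appendix A.1, and we claim no convergence when those errors persist. The constants $\alpha$ and $\zeta$ can be very small in hard domains. Finally, we count repeated levels as separate entries, so an implementation that merges duplicates in a small level space is not covered. Extending the analysis to noisy single-rollout scores is a natural next step.

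## A Theoretical Results

We first prove the main theorem, and then apply it to PLR and REPAIRED.

### A.1 Proof of Theorem 1

**Part (a).** Let $m_i=\mathbb E\sup_{\nu\in\mathcal Q}U^i(\pi,\nu)$, so that $|m_1-m_2|\le B$. The expected best deviation for $U^{(\lambda)}$ is worth at most $\lambda m_1+(1-\lambda)m_2$. Since $|U^{(\lambda)}-U^1|\le(1-\lambda)B$ and $|U^{(\lambda)}-U^2|\le\lambda B$,
$$\mathbb EU^{(\lambda)}(\pi,\bar\theta)\ge p\,[m_1-\varepsilon_1-(1-\lambda)B]+(1-p)[m_2-\varepsilon_2-\lambda B].$$
Put $a=\lambda(1-p)$ and $a'=(1-\lambda)p$, so that $\lambda-p=a-a'$. Subtracting gives
$$\operatorname{gap}(U^{(\lambda)},\bar\theta)\le(a-a')(m_1-m_2)+B(a+a')+p\varepsilon_1+(1-p)\varepsilon_2 .$$
The first two terms total at most $2B\max\{a,a'\}$.

For equality, take one policy and two levels, with $U^1=(\frac12+B,\frac12-B)$ and $U^2\equiv\frac12$. Let teacher $i$ choose level $i$. This is an NE, and its gap is $2Ba$. Exchanging the roles of the teachers gives $2Ba'$. ∎

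The other two parts rest on three lemmas. With scores read at the start of episode $t$, and with $i$ the slot proposed by the curator, define
$$I_t=(1-d_t)(s_t-S_{i^-})_+,\qquad e_t=d_t(S_i-s_t)_+ .$$
Thus $I_t$ is the rise in a recorded score caused by an insertion, and $e_t$ is the fall caused by a replay. The bias of an entry never increases, so an entry scored in episodes $u\le v$ satisfies
$$s_u-s_v\le\sum_{u\le k<v}\Delta_k. \tag{2}$$

**Lemma 1.** *On every run, both $\sum_{t\le T+1}I_t$ and $\sum_{t\le T+1}e_t$ are at most $K(2+L_T)$.*

*Proof.* Fix a slot, and suppose it receives $m\ge1$ insertions by episode $T+1$. Let $a_k$ be the score with which the $k$-th inserted entry arrives, and $z_k$ its recorded score when evicted. Let $z_0$ be the eviction score of the initial occupant. The slot contributes
$$\sum_{k=1}^m(a_k-z_{k-1})=(a_m-z_0)+\sum_{k=1}^{m-1}(a_k-z_k)\le2+L_T$$
to the first sum. Here we used (2) and the fact that the entries occupy the slot during disjoint periods.

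For the second sum, a replay that overwrites the slot's initial score contributes at most $2$. Any other replay, in episode $v$, overwrites a score given to the same entry at the slot's previous write, in some episode $u\ge1$. By (2) it contributes at most $\sum_{u\le k<v}\Delta_k$, and these intervals are disjoint. Summing over the $K$ slots proves both bounds. ∎

**Lemma 2.** *If $d_t=1$ and $d_{t+1}=0$, then $I_{t+1}\ge(s_{t+1}-s_t)_+$.*

*Proof.* Let $i$ be the slot replayed in episode $t$. At the start of episode $t+1$ it has score $s_t$ and is strictly less stale than every other slot. A slot $k$ with $S_k>s_t$ therefore has both a larger score probability and a larger staleness probability, so $P_{t+1}(k)>P_{t+1}(i)$. Hence the minimizer of $P_{t+1}$ has score at most $s_t$. ∎

**Lemma 3.** *Let $\omega=\alpha\zeta(1-q)$. For every $\mathcal F_t$-measurable $y$,*
$$\mathbb E_t[(1-d_t)(s_t-y)_+]\ge\omega\,(M_t-\delta-y)_+ .$$

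*Proof.* Restricting to the event $b_t=0$ bounds the left side below by
$$(1-q)\zeta\int(U^1(\pi_t,\theta)-y)_+\,d\mu_t(\theta).$$
Now use $\mu_t\ge\alpha\nu$ for the covering distribution $\nu$, and apply Jensen's inequality under $\nu$. ∎

**Part (b).** Apply Lemma 2, and then Lemma 3 in episode $t+1$ with $y=s_t$. Both $d_t$ and $s_t$ are $\mathcal F_{t+1}$-measurable, so
$$\mathbb EI_{t+1}\ge\omega\,\mathbb E\big[d_t(M_{t+1}-\delta-s_t)_+\big].$$
We have $M_{t+1}\ge M_t-\Delta_t$, and $s_t\le U^1(\pi_t,\theta^1_t)$ when $d_t=1$. The coin is independent of the history and the proposals. Hence, by Jensen's inequality,
$$\mathbb EI_{t+1}\ge\omega\,\mathbb E\big[d_t(M_t-\delta-U^1(\pi_t,\theta_t^1))_+\big]-\omega\,\mathbb E\Delta_t\ge\omega q\,\mathbb E(\gamma_t-\delta)_+-\omega\,\mathbb E\Delta_t .$$
Summing over $t\le T$ and using Lemma 1 gives
$$\omega q\sum_{t\le T}\mathbb E(\gamma_t-\delta)_+\le K(2+\mathbb EL_T)+\omega\,\mathbb EL_T\le(K+1)(2+\mathbb EL_T).\qquad∎$$

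**Part (c).** The aim is to charge the $j$-th ranked slot for only $O(j)$ slots' worth of movement. The difficulty is that stale entries can crowd out a good level. When that happens, however, the whole buffer has high recorded scores, and most of them must fall before the $j$-th best can.

Here $i^-$ always has the lowest score. Let $S_{(j)}(t)$ be the $j$-th largest recorded score at the start of episode $t$. We claim that on every run
$$\sum_{t\le T}(1-d_t)\big(s_t-S_{(j)}(t)\big)_+\le3j(2+L_T). \tag{3}$$
Each summand is at most $I_t$, so Lemma 1 proves (3) when $j>K/2$.

Let $j\le K/2$, and put $A_t=\sum_{k<t}(\Delta_k+2e_k/K)$. By Lemma 1, $0\le A_t\le4+3L_T$ for $t\le T$. For each episode $u$ with $d_u=0$, put $y_u=s_u+A_u$. Let $Y(t)$ be the $j$-th largest element of the list consisting of $j$ copies of $-1$ and all such $y_u$ with $u<t$. We show that
$$S_{(j)}(t)\ge Y(t)-A_t. \tag{4}$$

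This is immediate if $Y(t)=-1$. Otherwise, there are $j$ episodes $u<t$ with $d_u=0$ and $y_u\ge Y(t)$. For each of them let $h_u=s_u-\sum_{u\le k<t}\Delta_k$, and note that $h_u\ge y_u-A_t$. By (2), every score given before episode $t$ to the entry generated at $u$ is at least $h_u$. So (4) holds if all $j$ entries are in the buffer at the start of episode $t$.

Suppose instead that the entry generated at one such $u$ was rejected or evicted in an episode $v\in[u,t)$. Immediately after episode $v$, all $K$ recorded scores were at least $h_u$. At the start of episode $t$, at least $K-j+1\ge K/2$ slots have score at most $S_{(j)}(t)$. The score in a slot falls only through replays, so
$$\frac K2\big(h_u-S_{(j)}(t)\big)\le\sum_{v<k<t}e_k\le\sum_{u\le k<t}e_k .$$
Rearranging gives $S_{(j)}(t)\ge s_u-(A_t-A_u)\ge Y(t)-A_t$. This proves (4).

When $d_t=0$, (4) bounds the summand in (3) by $(y_t-Y(t))_+$. This is exactly the increase in the sum of the $j$ largest list elements when $y_t$ is appended. That sum starts at $-j$ and never exceeds $j(5+3L_T)$, which proves (3).

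Lemma 3 with $y=S_{(j)}(t)$ and (3) now give
$$\sum_{t\le T}\mathbb E\big(M_t-\delta-S_{(j)}(t)\big)_+\le\frac{3j}\omega(2+\mathbb EL_T). \tag{5}$$
Since $e_t\ge d_t\big(S_i-U^1(\pi_t,\theta_t^1)\big)$, we also have
$$\mathbb E_te_t\ge q\Big[\sum_jw_jS_{(j)}(t)-\mathbb E_tU^1(\pi_t,\theta^1_t)\Big].$$
Therefore
$$(\gamma_t-\delta)_+\le\sum_jw_j\big(M_t-\delta-S_{(j)}(t)\big)_++\frac1q\,\mathbb E_te_t .$$
Take expectations, sum over $t$, and apply (5) and Lemma 1. ∎

**Remark (critic errors).** Suppose the algorithm records $s_t+\xi_t\in[-1,1]$, where $s_t$ is admissible. Then the bound in part (b) increases by at most $\frac2{\omega q}\sum_{t\le T+1}\mathbb E|\xi_t|$. To see this, note that each difference $a_k-z_k$ in Lemma 1 is either zero or involves the errors of two episodes, and no episode is used twice. Lemma 2 loses at most $|\xi_t|+|\xi_{t+1}|$, and the pairs with $(d_t,d_{t+1})=(1,0)$ are disjoint.

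### A.2 Proof of Corollary 1

The upper bound uses only that regret is nonnegative on the generator's levels:
$$p\big(\mathbb ER_{\mathcal Q}(\pi)-\varepsilon_1\big)=p\,\mathbb Er(\pi,\theta^1)\le\mathbb Er(\pi,\bar\theta)=\inf_{\pi'}\mathbb Er(\pi',\bar\theta)+\varepsilon_s\le R^*+\varepsilon_s .$$
Also, $\min\{1,R^*/p\}\le p\,(R^*/p)+(1-p)$.

For the converse, choose $m$ with $1-1/m\ge r_1$. Then choose $N>m$ so large that $p'=p+(1-p)m/N$ satisfies $p'r_1<r_0$. Take a one-step environment with $m$ hard levels and $N-m$ easy levels, which the student cannot tell apart. The rewards are as follows.

| Action | Hard level $i$ | Easy level |
|---|---|---|
| $\pi_A$ | $1-r_1$ | $1$ |
| $\pi_B$ | $1-r_0$ | $1-r_0$ |
| $\pi_k$, for $k=1,\dots,m$ | $\mathbf 1\{k=i\}$ | $0$ |

Every level has optimal value $1$. Against the uniform distribution $\nu$ on hard levels, every action has regret at least $r_0$. Since $R(\pi_B)=r_0$, we get $R^*=r_0$.

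Let $\mu$ be uniform on all levels, and put $\bar\nu=p\nu+(1-p)\mu$. Then $F(\pi_A)=r(\pi_A,\bar\nu)=p'r_1<r_0$, while every other action has regret at least $r_0$ against $\bar\nu$. Every mixture $\pi$ satisfies $F(\pi)\ge r(\pi,\bar\nu)$. Thus $\pi_A$ is the unique minimizer of $F$, and $R(\pi_A)=r_1$. ∎

### A.3 Proof of Theorem 2

By Theorem 1, the student in effect performs subgradient descent on $F$, with errors controlled by its own step sizes.

The student trains with probability $c=q/p\in[q,1]$ in each episode. Let $f_t(z)=\mathbb E_t[p\,r(z,\theta^1_t)+(1-p)\,r(z,\theta^2_t)]$ be its expected loss given that it trains. Projection is nonexpansive, and $f_t+\frac\ell2\|\cdot\|^2$ is convex. So for every $\mathcal F_t$-measurable $z\in X$,
$$\mathbb E_t\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2c\eta_t\Big[f_t(x_t)-f_t(z)-\tfrac\ell2\|x_t-z\|^2\Big]+c\eta_t^2G^2. \tag{6}$$
Since either $p=1$ or $\mu_t=\mu$,
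$$f_t(x_t)=F_{\mathcal Q}(x_t)-p\gamma_t,\qquad f_t(z)\le F(z). \tag{7}$$
Moreover, $\mathbb E\Delta_t\le G\,\mathbb E\|x_{t+1}-x_t\|\le c\eta_tG^2$. For a constant step $\eta$, Theorem 1 and the identity $pc=q$ therefore give
$$p\varepsilon_1\le\delta+2\kappa/T+q\kappa\eta G^2. \tag{8}$$
Both choices of $\kappa$ satisfy $q\kappa\ge1$.

**Part (a).** Sum (6) over $t$ for a fixed $z$, and take the supremum over $z$. This gives $\varepsilon_s\le D^2/(2q\eta T)+\eta G^2/2$. Together with (8),
$$\varepsilon_s+p\varepsilon_1\le\frac{D^2}{2q\eta T}+2q\kappa\eta G^2+\delta+\frac{2\kappa}T=\mathcal E_T .$$
Let $\nu$ be the law of $\theta^1$ in the profile of the run, and put $\bar\nu=p\nu+(1-p)\mu$. By convexity of $F_{\mathcal Q}$ and (7),
$$\mathbb EF_{\mathcal Q}(\bar x)\le\frac1T\sum_{t\le T}\mathbb Ef_t(x_t)+p\varepsilon_1=\min_zr(z,\bar\nu)+\varepsilon_s+p\varepsilon_1 .$$
Since $r(z,\bar\nu)\le F(z)$, the first claim follows.

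Now let $\mathcal Q$ be unrestricted and the generator fixed. At $(\bar x,\nu,\mu)$, the student can gain $r(\bar x,\bar\nu)-\min_zr(z,\bar\nu)$ by deviating, the curator can gain $F(\bar x)-r(\bar x,\bar\nu)$, and the generator can gain nothing. These gains are nonnegative, and by the last display their sum has expectation at most $\mathcal E_T$. ∎

**Part (b).** Take $\mathcal Q$ unrestricted, so that $\gamma_t\ge0$.

*Step 1: for every $\delta>0$, the generator is $(\alpha,\delta)$-covering for some $\alpha>0$.* Choose a finite $\delta/(3G)$-net of $X$. For each net point $z$, the set $H_z=\{\theta:r(z,\theta)>R(z)-\delta/3\}$ has positive $\mu$-mass. If $\|x-z\|\le\delta/(3G)$, then $r(x,\theta)\ge R(x)-\delta$ on $H_z$. So we may take $\alpha=\chi\min_z\mu(H_z)$ and $\nu=\mu(\cdot\mid H_z)$, with $z$ the net point nearest to $x_t$.

*Step 2: for every $\delta>0$, $\sum_t\eta_t(\gamma_t-\delta)_+<\infty$ almost surely.* By Step 1 and (1), the partial sums of $a_t=\mathbb E(\gamma_t-\delta)_+-\kappa G^2\eta_t$ are at most $2\kappa$. Since $\eta_t$ is nonincreasing, summation by parts gives $\sum_{t\le T}\eta_ta_t\le2\kappa\eta_1$. Hence
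$$\sum_t\eta_t\,\mathbb E(\gamma_t-\delta)_+\le2\kappa\eta_1+\kappa G^2\sum_t\eta_t^2<\infty .$$

*Step 3: convergence.* Let $Z_t=\operatorname{dist}(x_t,\arg\min F)^2$ and fix $\epsilon>0$. By compactness, there is $\delta>0$ such that $F(x)\ge\min F+2\delta$ whenever the squared distance from $x$ to $\arg\min F$ is at least $\epsilon$. Apply (6) and (7) with $z$ the minimizer nearest to $x_t$. Whenever $Z_t\ge\epsilon$, we obtain
$$Z_{t+1}\le Z_t-2c\delta\eta_t+W_t, \tag{9}$$
where, for all $t$,
$$W_t=(Z_{t+1}-\mathbb E_tZ_{t+1})+2\eta_t(\gamma_t-\delta)_++\eta_t^2G^2 .$$

We have $|Z_{t+1}-Z_t|\le2D\|x_{t+1}-x_t\|$, so $\sum_t\mathbb E(Z_{t+1}-Z_t)^2<\infty$. It follows that $Z_{t+1}-Z_t\to0$ almost surely. It also follows that the martingale $\sum_t(Z_{t+1}-\mathbb E_tZ_{t+1})$ is bounded in $L^2$, and hence converges. By Step 2, $\sum_tW_t$ converges almost surely.

Since $\sum\eta_t=\infty$ and $Z_t\ge0$, (9) forces $Z_t<\epsilon$ infinitely often. For large $t$ with $Z_t\ge\epsilon$, let $u<t$ be the last time with $Z_u<\epsilon$. Then (9) gives
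$$Z_t\le\epsilon+|Z_{u+1}-Z_u|+\sum_{u<k<t}W_k .$$
As $t\to\infty$ we have $u\to\infty$, so $\limsup_t Z_t\le\epsilon$ almost surely. Let $\epsilon\to0$ along a sequence. ∎

**Part (c).** Let $\varphi(x)=\min_{z\in X}\{F(z)+\ell\|z-x\|^2\}$, which lies in $[0,1]$ on $X$. The function being minimized is $\ell$-strongly convex, so $F(x_t)-F(\hat x_t)\ge\frac{3\ell}2\|x_t-\hat x_t\|^2$. Also, $\varphi(x_{t+1})\le F(\hat x_t)+\ell\|x_{t+1}-\hat x_t\|^2$. Using (6) and (7) with $z=\hat x_t$, we get
$$\mathbb E_t\varphi(x_{t+1})\le\varphi(x_t)-\frac{c\eta}2\|2\ell(x_t-\hat x_t)\|^2+2c\eta\ell p\gamma_t+c\ell\eta^2G^2 .$$
Sum over $t$, and apply (8), $c\ge q$ and $q\kappa\ge1$:
$$\frac1T\sum_{t\le T}\mathbb E\|2\ell(x_t-\hat x_t)\|^2\le\frac2{q\eta T}+6\ell q\kappa\eta G^2+4\ell\Big(\delta+\frac{2\kappa}T\Big).$$
Substituting the stated step size gives the bound. ∎

### A.4 Proof of Proposition 1

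The construction leaves an $\alpha$-fraction of the levels unseen, and on those the method can only guess.

Let $m=\lceil8\alpha T\rceil\le9\alpha T$, let $X$ be the unit ball of $\mathbb R^m$, and index the family by $\sigma\in\{\pm1\}^m$. On level $i\in\{1,\dots,m\}$, policy $x$ plays $\pm1$ with probability $(1\pm x_i)/2$. It earns $1$ if its action equals $\sigma_i$, and $0$ otherwise. Thus $r(x,i)=(1-\sigma_ix_i)/2$. Each of these levels has mass $2\alpha/m$, and the remaining mass is on a level with constant reward.

For every $x\in X$, the average regret over the $m$ levels is at least $\frac12-\frac1{2\sqrt m}$, by Cauchy–Schwarz. The policy $\sigma/\sqrt m$ attains this value on each of them, so $R^*=\frac12-\frac1{2\sqrt m}$. The uniform distribution on any $m/2$ or more of these levels belongs to $\mathcal Q_\alpha$. In particular, $R_\alpha(x)\ge R^*$ for every $x$.

Draw $\sigma$ uniformly at random. The expected number of nonconstant levels in the sample is $2\alpha T\le m/4$. By Markov's inequality, with probability at least $\frac12$, at least $m/2$ of the levels are unseen. Given such a sample and the method's randomness, the unseen signs are uniform. The average regret of $\hat x$ on the unseen levels then has conditional mean $\frac12$, and this average is at most $R_\alpha(\hat x)$. Hence
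$$\mathbb ER_\alpha(\hat x)-R^*\ge\frac12\cdot\frac1{2\sqrt m}\ge\frac1{12\sqrt{\alpha T}}$$
on average over $\sigma$, and therefore for some $\sigma$. ∎

### A.5 Proofs of Corollaries 2 and 3

For Corollary 2, the bias of MaxMC is $b_t=V_*^{\theta_t}-J_{\max}$. In a deterministic level, any observed return can be reproduced by repeating the same actions, so $b_t\in[0,1]$. The bias never increases between visits, because $J_{\max}$ never decreases. It is zero whenever the rollout is optimal. The scores are therefore admissible with accuracy $\zeta$. ∎

For Corollary 3, include the teacher and antagonist in the history $\mathcal F_t$. The protagonist then runs PLR$^\perp$ with a generator satisfying $\mu_t\ge\chi\mu$ for a full $\mu$, and Theorem 2(b) applies. ∎
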